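# Short Proofs for Discrete Sampling as a Multi-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling a discrete variable is expensive when its probability is a product of many factors. Chen and Ghahramani (2016) reduced this task to best-arm identification with finite reward populations, and bounded the bias and cost of three samplers. We give a shorter, self-contained proof of their guarantees. The hardest one, for adapted lil'UCB, previously rested on the full analysis of Jamieson et al. (2014). We derive it from one tail bound per arm, Markov's inequality and a geometric series. The argument also lowers the failure bound from order $\sqrt\delta$ to order $\delta^{1+\varepsilon}$. The guarantees for racing follow together from a single inequality.

## 1. Introduction

Many Monte Carlo algorithms repeatedly draw a variable in $\{1,\dots,D\}$, $D\ge2$, from a distribution of the form
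$$
p(i)\propto\tilde p(i)=f_0(i)\prod_{n=1}^N f_n(i),\qquad f_n(i)>0. \tag{1}
$$
The factors may be likelihood terms or potentials in a graphical model. The usual exact sampler evaluates all $ND$ of them, which is costly when $N$ is large.

One remedy is to read a random subset of the factors and tolerate a controlled error. Korattikara et al. (2014) and Bardenet et al. (2014) did this for the Metropolis–Hastings test. Chen and Ghahramani (2016), abbreviated CG below, did it for Eq. 1 by posing a Multi-Armed Bandit (MAB) problem. Their main result is the guarantee for the resulting samplers, stated as four propositions in their Secs. 2.2, 3.2, 3.3 and 3.3.2.

Most of the difficulty lies in the second proposition, which says that the optimal sample complexity of lil'UCB survives sampling without replacement. Its published proof is a sketch of the changes to be made in the analysis of Jamieson et al. (2014). That analysis uses a chaining argument, concentration for sums of sub-exponential variables, concentration for the fraction of well-behaved arms, and two inversions of iterated logarithms.

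In this paper we prove all four propositions without these steps, and without any lemma from either paper. The tools we import are Doob's maximal inequality and Hoeffding's comparison of sampling with and without replacement. The substantial simplification is in Prop. 2. The other three proofs were already elementary, and we only condense them.

Sec. 2 recalls the reduction to MABs, and Sec. 3 states the algorithms and their guarantees. Sec. 4 compares the proof with earlier ones, and Sec. 5 concludes. The proofs are in Appx. A.

## 2. Approximate Discrete Sampling

### 2.1 Sampling as Maximization

Let $\xi_1,\dots,\xi_D$ be independent standard Gumbel variables, and put
$$
X^*=\arg\max_i\{\log\tilde p(i)+\xi_i\}.
$$
The variables $e^{-\xi_i}/\tilde p(i)$ are independent exponentials with rates $\tilde p(i)$, and $X^*$ indexes the smallest. Hence $X^*$ is almost surely unique and has law $p$. This is the Gumbel-Max trick (Kuzmin and Warmuth, 2005; Papandreou and Yuille, 2011).

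### 2.2 Maximization as a Bandit Problem

Given $\xi$, assign to arm $i$ the $N$ rewards
$$
l_{i,n}=\log f_n(i)+\frac{\log f_0(i)+\xi_i}{N},\qquad n=1,\dots,N,
$$
and let $\mu_i$ be their mean. Then $X^*$ is the arm with the largest mean. An error bound for finding this arm gives a bias bound, as shown in Appx. A.1.

**Proposition 1.** *Suppose that, for almost every $\xi$, an algorithm returns $X^*$ with conditional probability at least $1-\delta$. Then the law $\hat p$ of its output satisfies $\|\hat p-p\|_{\rm TV}\le\delta$.*

## 3. Guarantees for MABs with a Finite Population

### 3.1 Notations

Fix $\xi$ and label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_D$. Put $\Delta_i=\mu_1-\mu_i$.

Each arm reveals its rewards in a uniformly random order, drawn in advance. Write $\hat\mu_i(n)$ for the mean of the first $n$ rewards and $d_i(n)=\hat\mu_i(n)-\mu_i$ for its deviation. These are defined whether or not the algorithm reads that far.

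The range and standard deviation of the population of arm $i$ are $C_i$ and $\sigma_i$. The standard deviation of the differences $(l_{i,n}-l_{j,n})_n$ is $\sigma_{ij}$. Hats denote the same quantities for the empirical distribution of a sample.

### 3.2 Adapted lil'UCB

Here the orders of different arms are independent. Let $\nu>0$ be a sub-Gaussian scale: a uniformly drawn reward $l$ of any arm $i$ satisfies $\mathbb E e^{\theta(l-\mu_i)}\le e^{\theta^2\nu^2/2}$ for all real $\theta$. By Hoeffding's lemma, any $\nu\ge\max_iC_i/2$ will do.

Fix $\varepsilon\in(0,1)$, $\beta>0$ and $0<\delta\le\log(1+\varepsilon)/e$. Set
$$
q=1+\varepsilon,\qquad b=2\nu^2q(1+\sqrt\varepsilon)^2,\qquad \ell(x)=\log\frac{\log(qx)}{\delta},
$$
so that $\ell(x)\ge1$ for $x\ge1$. The index of arm $i$ after $n$ pulls is
$$
u_i(n)=\hat\mu_i(n)+(1+\beta)\sqrt{b\,\ell(n)/n}\quad(n<N),\qquad u_i(N)=\mu_i .
$$
Let $T_i$ count the pulls of arm $i$. The algorithm pulls every arm once and then repeats two steps, with a stopping parameter $\lambda$.

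1. If some arm has $T_i\ge1+\lambda\sum_{j\ne i}T_j$, return it.
2. Choose an arm $i$ maximizing $u_i(T_i)$. Return it if $T_i=N$, and otherwise pull it.

We also allow $N=\infty$, meaning i.i.d. rewards, which gives the original lil'UCB. Define
$$
\gamma=\Big(\frac{2+\beta}{\beta}\Big)^2,\qquad
c_\varepsilon=\frac{2+\varepsilon}{\varepsilon(\log q)^{1+\varepsilon}},\qquad
h_i=\max\Big\{e,\frac{2b(2+\beta)^2}{\Delta_i^2}\Big\}.
$$
The following is proved in Appx. A.2.

**Proposition 2.** *Suppose that*
$$
\lambda\ge e\qquad\text{and}\qquad\lambda\ge\gamma\,\frac{\ell(\lambda)+2}{\ell(1)}. \tag{2}
$$
*With probability at least $1-3c_\varepsilon\delta^{1+\varepsilon}$, adapted lil'UCB returns arm 1 after at most*
$$
2+(1+\lambda)\sum_{i\ge2}h_i\big(\ell(h_i)+2\big) \tag{3}
$$
*pulls. On every run it pulls each arm at most $N$ times, for a total of at most $ND$.*

This contains the statement of CG, which is Theorem 2 of Jamieson et al. (2014) for the adapted algorithm, together with the cap $ND$. That theorem takes means in $[0,1]$, $\beta\le3$ and a smaller range of $\delta$. It asserts that, for a suitable $\lambda$, the best arm is returned within
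$$
c_1\log\frac1\delta\sum_{i\ge2}\frac1{\Delta_i^2}
+c_3\sum_{i\ge2}\frac{\log\log\max\{e,\Delta_i^{-2}\}}{\Delta_i^2} \tag{4}
$$
pulls, except with probability $4\sqrt{c_\varepsilon\delta}+4c_\varepsilon\delta$. The constants $c_1,c_3$ depend only on $\varepsilon,\beta,\nu$.

Our failure bound is smaller. To recover Eq. 4, note that
$$
\frac{\ell(\lambda)+2}{\ell(1)}\le3+\log\frac{\log(q\lambda)}{\log q}.
$$
Thus one large $\lambda=\lambda(\varepsilon,\beta)$ satisfies Eq. 2 for every $\delta$. When $\Delta_i\le1$, we also have
$$
h_i=O(\Delta_i^{-2}),\qquad \ell(h_i)\le\log(1/\delta)+\log\log\max\{e,\Delta_i^{-2}\}+O(1),
$$
with constants depending only on $\varepsilon,\beta,\nu$. Since $\log(1/\delta)\ge1$, Eq. 3 implies Eq. 4. Appx. B discusses the size of $\lambda$.

### 3.3 Racing

Here all arms share one random order. Fix checkpoints $n_1<\dots<n_{t^*}=N$ and an uncertainty bound $G(\eta,n,\hat\sigma,C)\ge0$ that vanishes at $n=N$. Call $G$ *valid* if
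$$
P\big(\exists t<t^*:\ d(n_t)>G(\eta,n_t,\hat\sigma,C)\big)\le\eta \tag{5}
$$
for every $\eta\in(0,1)$ and every population of size $N$ with range at most $C$. Here $d$ and $\hat\sigma$ are computed from the first $n_t$ draws.

For $\delta\in(0,1)$, the two versions of the algorithm use the symmetric thresholds
$$
g_{ij}(n)=
\begin{cases}
G(\frac\delta D,n,\hat\sigma_i,C_i)+G(\frac\delta D,n,\hat\sigma_j,C_j)&\text{(marginal)},\\[2pt]
G(\frac\delta{D-1},n,\hat\sigma_{ij},C_i+C_j)&\text{(pairwise)}.
\end{cases}
$$
At each checkpoint $n$, racing finds a surviving arm $x$ with the largest sample mean. It removes every arm $i$ with $\hat\mu_x(n)-\hat\mu_i(n)>g_{xi}(n)$. It returns $x$ once no other arm remains or $n=N$. The following is proved in Appx. A.3.

**Proposition 3.** *Racing reads at most $ND$ rewards. If $G$ is valid, either version returns arm 1 with probability at least $1-\delta$.*

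#### 3.3.1 Racing with a Bernstein–Serfling Bound

Bardenet and Maillard (2015) proved that, for fixed $n$ and with probability at least $1-\alpha$,
$$
d(n)\le\hat\sigma\sqrt{\frac{2\varphi_n\log(5/\alpha)}{n}}+\Big(\frac73+\frac3{\sqrt2}\Big)\frac{C\log(5/\alpha)}{n}.
$$
Here $\varphi_n=1-(n-1)/N$ for $n\le N/2$, and $\varphi_n=(1-n/N)(1+1/n)$ otherwise. For $n<N$, Racing-EBS takes $G$ to be the right side with $\alpha=\eta/(t^*-1)$. As CG observe, a union bound then gives Eq. 5. We use this inequality only to exhibit a valid $G$.

#### 3.3.2 Racing with a Normal Assumption

Racing-Normal takes
$$
G(\eta,n,\hat\sigma)=B(\eta)\,\hat\sigma\sqrt{v(n)},\qquad v(n)=\frac{N-n}{n(N-1)},
$$
with $B(\eta)>0$. CG analyze it in an idealized model where $\hat\sigma=\sigma$ and the deviations are jointly Gaussian. They choose $B(\eta)$ to give equality in Eq. 5. Gaussian variables have no atoms, so their model implies the following, which is all we need.

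**Assumption 1.** *For each population to which $G$ is applied, $\hat\sigma=\sigma$. If $\sigma>0$, Eq. 5 holds for that population and its negative, even with $\ge$ in place of $>$.*

In the marginal version, put $w_i=\sigma_1+\sigma_i$ and $B=B(\delta/D)$. In the pairwise version, put $w_i=\sigma_{1i}$ and $B=B(\delta/(D-1))$. Let $\Delta=\min_{i\ge2}\Delta_i/w_i$, with $\Delta_i/0=\infty$. The next bound is also proved in Appx. A.3.

**Proposition 4.** *Let $n^*$ be the first checkpoint satisfying*
$$
n^*\ge\frac{N}{1+(N-1)\Delta^2/(4B^2)}. \tag{6}
$$
*Under Assumption 1, with probability at least $1-\delta$, Racing-Normal returns arm 1 after reading at most $Dn^*$ rewards.*

For the doubling schedule $n_t=\min\{2^{t-1}n_1,N\}$, the quantity $Dn^*$ is the bound $T^*(\Delta)$ of CG, where rounding never goes below the first batch.

## 4. Related Work

The reduction in Sec. 2 and the samplers in Sec. 3 are due to CG. Racing, and its analysis by a union bound, go back to Maron and Moore (1993). Our proof of Props. 3 and 4 is the argument of CG with its four cases merged. Prop. 1 is the standard coupling inequality.

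The closest work to Prop. 2 is Jamieson et al. (2014), and we keep two of its ideas. One is to attach to each arm the random confidence level $\Omega_i$ at which its bound just holds. Our variable $Z_i$ is the positive part of $\log(\delta/\Omega_i)$. The other is to compare arm $i$ with the $i-1$ arms above it. The remaining steps change as follows.

| Step | Jamieson et al., as used by CG | This paper |
|---|---|---|
| Deviation bound uniform in time | Bound grid points and increments separately, then chain | One maximal inequality per block |
| Iterated logarithms | Two inversion inequalities | A tangent line |
| Total cost | Concentration of sub-exponential sums | Markov's inequality |
| Wrong stop | Levels $\delta^{i-1}$, Hoeffding's bound on the fraction of good arms, and a tuned cutoff | The inequality $Z_i\ge K_i$ of Lemma 2, and a geometric series |

The technique in the first row is known. Martingale methods for sampling without replacement appear in Serfling (1974) and Bardenet and Maillard (2015). Manole and Ramdas (2023) combine reverse martingales with geometric blocks. The technique also supplies a step that the sketch of CG leaves implicit: a *maximal* inequality is needed, whereas Hoeffding's comparison concerns a fixed sample size.

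Other analyses treat different algorithms. The short proofs in Jamieson and Nowak (2014) take a union bound over the arms and lose a factor $\log D$. Simchowitz et al. (2017) and Tánczos et al. (2017) use a different stopping rule, pay $\log D$ on the best arm, and retain the sub-exponential step. We are not aware of an earlier proof of the lil'UCB guarantee along the lines of the last two rows.

## 5. Discussion

By Props. 1–3, adapted lil'UCB and racing with a valid $G$ sample from Eq. 1 with total variation error at most $3c_\varepsilon\delta^{1+\varepsilon}$ and $\delta$ respectively. Neither reads more than $ND$ rewards. The proof for lil'UCB treats finite populations and i.i.d. rewards alike, so it also simplifies the original bandit theorem.

Prop. 4 remains conditional, as it is in CG. We do not bound the error of the normal approximation.

## A. Proofs

### A.1 Proof of Prop. 1

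Let $\hat X$ be the output. For every set $A$,
$$
|P(\hat X\in A)-P(X^*\in A)|\le P(\hat X\ne X^*)\le\delta.\qquad\blacksquare
$$

### A.2 Proof of Prop. 2

We use two classical facts.

- **Doob (1953).** A nonnegative submartingale $Y_1,\dots,Y_k$ satisfies $P(\max_jY_j\ge y)\le\mathbb EY_k/y$ for $y>0$.
- **Hoeffding (1963, Theorem 4).** Let $S$ and $S'$ be sums of $m$ uniform draws from a finite population, without and with replacement respectively. Then $\mathbb Ef(S)\le\mathbb Ef(S')$ for every continuous convex $f$.

Put $\rho=c_\varepsilon\delta^{1+\varepsilon}$. Let $Z_i\in[0,\infty]$ be the least value such that
$$
d_i(n)^2\le\frac{b\,(\ell(n)+Z_i)}{n}\qquad\text{for all }n. \tag{7}
$$
The $Z_i$ are independent, because each depends only on the reward sequence of its own arm.

**Lemma 1.** *$P(Z_i>z)\le\rho e^{-z}$ for all $z\ge0$.*

*Proof.* Drop the index $i$. By exchangeability, $\mathbb E[d(n)\mid d(n+1),d(n+2),\dots]=d(n+1)$. So $e^{\theta d(n)}$ is a submartingale when $n$ runs backwards. Hoeffding's comparison gives $\mathbb Ee^{\theta d(m)}\le e^{\theta^2\nu^2/(2m)}$. Doob's inequality with $\theta=\pm m\sqrt x/\nu^2$ then yields
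$$
P\big(\exists n\ge m:\ d(n)^2>x\big)\le2e^{-mx/(2\nu^2)}\qquad(x>0). \tag{8}
$$
For $N=\infty$ the moment bound is immediate, and we let a finite horizon tend to infinity. Eq. 8 extends to real $m\ge1$ by rounding up.

Suppose $Z>z$. Then for some $k\ge0$ and some $n\in[q^k,q^{k+1})$,
$$
d(n)^2>\frac{b\,(\ell(q^k)+z)}{q^{k+1}}.
$$
Apply Eq. 8 with $m=q^k$ and sum over $k$. With $s=(1+\sqrt\varepsilon)^2$, this gives
$$
P(Z>z)\le2\sum_{k\ge0}e^{-s(\ell(q^k)+z)}
=e^{-sz}\Big(\frac{\delta}{\log q}\Big)^{s}\sum_{k\ge1}\frac2{k^{s}}.
$$
Since $s\ge1+3\varepsilon$, the last sum is at most $2+2/(3\varepsilon)\le(2+\varepsilon)/\varepsilon$. The claim follows because $\delta<\log q$. $\blacksquare$

The next lemma is deterministic. Let $K_i=\#\{j<i:Z_j=0\}$.

**Lemma 2.** *Suppose $Z_1=0$, and let $i\ge2$.*

*(a) At all times, $T_i\le1+h_i(\ell(h_i)+Z_i)$.*

*(b) If the algorithm returns arm $i$, then $Z_i\ge K_i$.*

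*Proof.* The function $\ell$ is concave, and $0<\ell'(x)=1/(x\log(qx))\le1/x$ for $x\ge e$. Its tangent line gives
$$
\ell(y)\le\ell(x)+y/x\qquad(x\ge e,\ y\ge1). \tag{9}
$$
For $n,m<N$ and any arm $j$ with $Z_j=0$, Eq. 7 gives
$$
u_i(n)\le\mu_i+(2+\beta)\sqrt{\frac{b(\ell(n)+Z_i)}{n}},\qquad
u_j(m)\ge\mu_j+\beta\sqrt{\frac{b\,\ell(m)}{m}}. \tag{10}
$$
Together with $u_1(N)=\mu_1$, this shows that the index of arm 1 is always at least $\mu_1$.

(a) If arm $i$ is pulled when $T_i=n\ge1$, then $n<N$ and $u_i(n)\ge\mu_1$. By Eqs. 10 and 9,
$$
2n\le h_i(\ell(n)+Z_i)\le h_i(\ell(h_i)+Z_i)+n.
$$
The pull raises $T_i$ to $n+1$, which proves (a).

(b) Step 2 cannot return arm $i$, since $u_i(N)=\mu_i<\mu_1$. So step 1 returned it, necessarily just after a pull of arm $i$. Before that pull, arm $i$ had the largest index and a count $n<N$ with $n\ge\lambda\sum_{j\ne i}T_j$.

Among the $K_i\ge1$ arms $j<i$ with $Z_j=0$, take the one with the smallest count $m$. Then $r=n/m\ge\lambda K_i$. In particular $m<N$, and $r\ge\lambda\ge\gamma$. Since $u_i(n)\ge u_j(m)$ and $\mu_j\ge\mu_i$, Eq. 10 gives
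$$
Z_i\ge\frac r\gamma\,\ell(m)-\ell(rm)
=\Big(\frac r\gamma-1\Big)\ell(m)-\log\Big(1+\frac{\log r}{\log(qm)}\Big).
$$
For fixed $r$ the right side increases with $m$, so we may replace $m$ by 1. Eqs. 2 and 9 then give
$$
Z_i\ge\frac r\gamma\,\ell(1)-\ell(r)
\ge\frac r\lambda\big(\ell(\lambda)+2\big)-\ell(\lambda)-\frac r\lambda
\ge\frac r\lambda\ge K_i.\qquad\blacksquare
$$

*Proof of Prop. 2.* Step 2 never pulls an exhausted arm, so $T_i\le N$ always. For the rest we may assume $\rho<1/3$. We exclude three events, each of probability at most $\rho$.

1. *$Z_1>0$.* This is Lemma 1 with $z=0$.

2. *$\sum_{i\ge2}h_iZ_i>\sum_{i\ge2}h_i$.* Integrating Lemma 1 gives $\mathbb EZ_i\le\rho$, so Markov's inequality applies.

3. *$Z_1=0$ and $Z_i\ge K_i$ for some $i\ge2$.* By continuity, Lemma 1 gives $P(Z_i\ge z)\le\rho e^{-z}$ for $z>0$. Also, $\mathbb Ee^{-\mathbf 1\{Z_j=0\}}\le\frac13+\frac2{3e}<\frac35$ for each $j$. Condition on $Z_1,\dots,Z_{i-1}$ and use independence to bound the probability by
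$$
\sum_{i\ge2}\rho\,\mathbb E\big[e^{-K_i}\mathbf 1\{Z_1=0\}\big]
\le\frac\rho e\sum_{i\ge2}\Big(\frac35\Big)^{i-2}\le\frac{5\rho}{2e}<\rho.
$$

Suppose none of these events occurs. By Lemma 2(a), at all times
$$
\sum_{i\ge2}T_i\le M:=\sum_{i\ge2}h_i(\ell(h_i)+2).
$$
Arm 1 is pulled only while $T_1<1+\lambda M$, so the algorithm stops within $2+(1+\lambda)M$ pulls. By Lemma 2(b), it returns arm 1. $\blacksquare$

### A.3 Proof of Props. 3 and 4

No reward is read twice, which gives the bound $ND$.

In the marginal version, apply Eq. 5 to the $D$ populations $-l_{1,\cdot},l_{2,\cdot},\dots,l_{D,\cdot}$. In the pairwise version, apply it to the $D-1$ populations $l_{i,\cdot}-l_{1,\cdot}$. In both cases a union bound shows that, with probability at least $1-\delta$,
$$
\hat\mu_1(n)-\hat\mu_i(n)\ge\Delta_i-g_{1i}(n)\qquad\text{for all }i\ge2\text{ and all checkpoints }n. \tag{11}
$$
At $n=N$ this is an identity. On this event no arm ever leads arm 1 by more than its threshold. So arm 1 is never removed, and it is the leader if the race reaches $N$. This proves Prop. 3.

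Under Assumption 1 we have $g_{1i}(n)=Bw_i\sqrt{v(n)}$. The same union bound gives Eq. 11, now with strict inequality whenever $g_{1i}(n)>0$. Eq. 6 rearranges to $2B\sqrt{v(n^*)}\le\Delta$, so $\Delta_i\ge2g_{1i}(n^*)$, with strict inequality whenever $g_{1i}(n^*)=0$. In either case,
$$
\hat\mu_1(n^*)-\hat\mu_i(n^*)>g_{1i}(n^*)\ge0\qquad\text{for all }i\ge2.
$$
If the race reaches $n^*$, arm 1 therefore leads and removes every other arm. This proves Prop. 4. $\blacksquare$

## B. The Stopping Parameter

This appendix is not needed for the proofs. For fixed $\varepsilon$ and $\beta\le3$ we have $\gamma>e$, and Eq. 2 holds with $\lambda=\gamma\,(1+O(1/\log(1/\delta)))$ as $\delta\to0$. The limit $\gamma$ is the same as in Jamieson et al. (2014).

Eq. 2 is not their explicit condition, and we do not claim the result under that condition. The preprint version of their theorem allows every $\beta>0$ and every
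$$
\lambda\ge\gamma\,\frac{1+\log(2\log(\gamma/\delta))/\log(1/\delta)}{1-\delta-\sqrt{\sqrt\delta\log(1/\delta)}},
$$
with failure bound $\sqrt{c_\varepsilon\delta}+4c_\varepsilon\delta/(1-c_\varepsilon\delta)$. In that generality the statement is false, as the following example shows.

Take $\nu=1$, $\beta=6$, $\lambda=2$ and $\delta=\varepsilon^2/1000$, and let $\varepsilon\to0$. The displayed threshold tends to $16/9<2$. Since $c_\varepsilon\delta\to0.002$, the failure bound is eventually below $0.06$. Both $\ell(1)$ and $\ell(2)/2$ equal $\log(1/\varepsilon)+O(1)$, so the exploration bonuses after one and two pulls differ by $o(1)$.

Now take two arms, the first with Bernoulli$(1/2)$ rewards and the second with constant reward $1/4$. With probability $1/2$, the first reward of arm 1 is 0. For small $\varepsilon$ the algorithm then pulls arm 2 twice more, reaches $T_2=3=1+\lambda T_1$, and returns the wrong arm.

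The example does not affect the published Theorem 2 invoked by CG, which asserts the existence of a suitable $\lambda$ and follows from Prop. 2.
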